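# Reward-Relevance Filtering Is Nearly Minimax Optimal in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ unknown coordinates of a $d$-dimensional state determine the rewards and their own transitions, while the other coordinates respond arbitrarily to past states and actions. Zhou (2024) learns in this model by filtering coordinates with a reward regression, assuming linearity, restricted eigenvalues and a beta-min condition. We determine when the model can be learned at all. For every finite class of relevant MDPs, one coefficient, independent of $d$, characterizes the online sample complexity in high dimension. The bounds match up to factors polynomial in $k$, the horizon, the inverse accuracy, and the logarithms of $d$ and of the class size. A second coefficient does the same offline when the logging policy ignores irrelevant coordinates. Both are attained by a filter that makes no false selections and needs no condition on the design or the signal strength. As a consequence, low-rank relevant dynamics that are covered by random actions can be learned online from polynomially many episodes, with logarithmic dependence on $d$. Offline, the same assumptions can require exponentially many episodes.

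## 1 Introduction

A rich state variable records much that has no bearing on the task. Some of it evolves on its own, but some is produced by the agent, like the ripples behind the boat in the example of Zhou (2024). The second kind is the hard case. Ripples respond to actions and are correlated with future rewards, so neither controllability nor predictive power separates them from the state that matters.

Zhou (2024) formalizes this situation as decision-theoretic sparsity: the optimal policy depends on a few coordinates, although the full transition law does not. Her method selects coordinates by thresholded LASSO on the rewards. Its guarantee needs a linear model, a well-conditioned design over all coordinates, and relevant coordinates that enter the reward directly and strongly. This leaves two questions. Which relevant dynamics can be learned at a cost logarithmic in $d$? And is filtering by reward relevance the right principle, or could an algorithm gain by acting on coordinates that it has not shown to be relevant?

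We answer both questions, keeping only the two conditional independence assumptions of that model. For any finite class $\mathcal M$ of relevant MDPs with horizon $T$ and action set $\mathcal A$, we define a coefficient $\kappa_\varepsilon$ that does not involve $d$. The number $n(\varepsilon,d)$ of episodes needed to find an $\varepsilon$-optimal policy satisfies

$$
\Omega\Big(\min\Big\{\frac1{\kappa_{2\varepsilon}},\frac d{kT\log|\mathcal A|}\Big\}\Big)-O(\varepsilon^{-2})\ \le\ n(\varepsilon,d)\ \le\ \tilde O\Big(\frac{k^3T\log d+k^2T\log|\mathcal M|+\varepsilon^{-2}}{\kappa_{\varepsilon/2}}\Big).
$$

The lower bound holds for all algorithms. The upper bound is attained by an algorithm that starts by looking only at rewards, and that admits a coordinate once its fresh noise is seen to affect something already admitted. We prove an offline counterpart. We then show that $1/\kappa_\varepsilon$ is polynomial for low-rank dynamics under coverage of the relevant block alone.

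## 2 Preliminaries

The action set $\mathcal A$, with $|\mathcal A|\ge2$, the coordinate alphabet $\Sigma$ and the reward set $\mathcal R\subset[0,1/T]$ are finite. No upper bound depends explicitly on $|\Sigma|$ or $|\mathcal R|$.

A *model* $M$ is an MDP on $\Sigma^k$. For $t=1,\dots,T$ it draws $z_t\sim P^M_t(\cdot\mid z_{t-1},a_{t-1})$, with empty conditioning at $t=1$. It then draws a reward $r_t$ whose law depends on $(t,z_t,a_t)$. We write $V_M(\pi)$ for the expected return of $\pi$ and $V_M^\star$ for its maximum. A policy is *$\varepsilon$-optimal* if $V_M(\pi)\ge V_M^\star-\varepsilon$, where $\varepsilon\in(0,1)$.

The learner knows a finite class $\mathcal M$ of models. We take it to be closed under permutations of the $k$ coordinates. This loses nothing, because the positions of the relevant coordinates are unknown.

We write $\mathrm{TV}$ for total variation and $H^2(P,Q)=1-\sum\sqrt{PQ}$ for squared Hellinger distance. The notation $\tilde O$ hides logarithms of $k$, $T$ and $1/\kappa$.

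## 3 Related work

**Sparsity in reinforcement learning.** Hao et al. (2021) and Golowich et al. (2024) obtain logarithmic dependence on $d$ when the whole transition kernel depends on few features. Zhou (2024) allows a dense kernel. Cao and Zhou (2024) and Zhao et al. (2026) give sufficient conditions for estimating sparse $Q$-contrasts and sparse additive $Q$-functions.

**Irrelevant state.** The closest positive result is that of Efroni et al. (2022). Under a reachability condition, they learn tabular relevant MDPs at a cost polylogarithmic in $d$. Their irrelevant block must evolve independently of the actions and the relevant state. We borrow their idea of maintaining a certified subset of the relevant coordinates by preferring small sets. Guo and Brunskill (2017) allow controllable irrelevant features, under diameter and testability assumptions, with bounds polynomial in $d$. Modi et al. (2020) show that choosing among many state abstractions can be exponentially hard. None of these works identifies which classes are learnable.

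**Complexity measures.** Our coefficient and exploration loop follow the decision-estimation framework of Foster et al. (2021) and its quantile form (Chen et al., 2024). Liu et al. (2025) extend that framework to groups of environments. Applied here, their bound is a coefficient of the $d$-dimensional problem, with policies that read every coordinate.

**Our work.** We remove the irrelevant coordinates from the complexity measure and prove that nothing substantial is lost. The filter combines conditioning on the past (Granger, 1969) with penalized likelihood (Barron and Cover, 1991). The decoys in the lower bound resemble knockoffs (Candès et al., 2018). The coverage theorem uses a backward construction in the spirit of Bagnell et al. (2003) and Pineau et al. (2003).

## 4 Structure

The observed state is $s_t\in\Sigma^d$. There are an unknown tuple $\rho$ of $k$ distinct coordinates and an unknown $M\in\mathcal M$. Put $z_t=s_t^\rho$. *The past* means everything that happens before $s_t$ is drawn, including earlier episodes.

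**Assumption 1 (Reward-irrelevant decomposition).** Given the past, $z_t\sim P_t^M(\cdot\mid z_{t-1},a_{t-1})$. Given the past and $(s_t,a_t)$, the reward has the law that $M$ assigns to $(t,z_t,a_t)$.

**Assumption 2 (Blockwise independence).** For every $t\ge1$, the blocks $s_t^\rho$ and $s_t^{\rho^c}$ are independent given the past.

**Interpreting the assumptions.** These are the two structural assumptions of Zhou (2024), with the second also imposed on the initial state. The irrelevant block may be any randomized function of the past. It cannot see the noise that is being added to the relevant block at the same instant. That noise may be zero, so exact copies of relevant coordinates are possible. The optimal value is $V_M^\star$ whatever the irrelevant block does (Zhou, 2024, Proposition 1).

Let $n(\varepsilon,d)$ be the least number of episodes with which some online algorithm returns an $\varepsilon$-optimal policy with probability at least $0.9$, in every MDP on $\Sigma^d$ that satisfies both assumptions. The policy may be randomized and history dependent.

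### 4.1 Implications for decisions

Suppose that $j\in\{0,\dots,k\}$ relevant coordinates have been found. Split $z_t=(x_t,y_t)$ into its first $j$ coordinates, which are *visible*, and its $k-j$ *hidden* coordinates. Write

$$v=(x_1,a_1,r_1,\dots,x_T,a_T,r_T),\qquad y=(y_1,\dots,y_T),\qquad h_t=(v_{<t},x_t).$$

A *$j$-policy* is a deterministic map from $h_t$ to $a_t$. These policies form a finite set $\Pi_j$. Let $P^{M,\pi}$ be the law of $(v,y)$ under $\pi\in\Pi_j$.

A *reference* $Q$ is any environment that generates only $x_t$ and $r_t$, each from a kernel that depends on the visible history. Its law under $\pi$ is $Q^\pi$. Each model induces a reference $Q_M$ by marginalizing out $y$. Mixtures of references are references.

A *decoy* of type $M$ imitates the hidden coordinates using fresh noise:

$$K_M(y\mid v)=\prod_{t=1}^T\ \sum_{x'}P_t^M\big((x',y_t)\mid (x_{t-1},y_{t-1}),a_{t-1}\big).$$

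It reacts to the visible process as the hidden coordinates do, but has no effect on that process. Define

$$D(M,Q,\pi)=H^2\big(P^{M,\pi},\,Q^\pi K_M\big).$$

**Proposition 1 (Two sources of evidence).**

$$\max\Big\{H^2(Q_M^\pi,Q^\pi),\ \tfrac14D(M,Q_M,\pi)\Big\}\le D(M,Q,\pi)\le2H^2(Q_M^\pi,Q^\pi)+2D(M,Q_M,\pi).$$

So $D$ is large when $Q$ mispredicts the visible data, or when the hidden noise affects those data.

**Definition 1 (Relevance coefficient).** Let $\kappa_\varepsilon=\min_{0\le j\le k}\kappa_\varepsilon^{(j)}$, where

$$\kappa_\varepsilon^{(j)}=\inf_Q\ \max_{p\in\Delta(\Pi_j)}\ \min_{M\in\mathcal M}\ \mathbb E_{\pi\sim p}\Big[\mathbf 1\{\pi\text{ is }\varepsilon\text{-optimal in }M\}+D(M,Q,\pi)\Big].\tag{1}$$

This is the rate at which a partly sighted agent can be sure to act well, correct its predictions, or obtain evidence about a hidden coordinate. At $j=k$ it is an ordinary decision-estimation quantity. At $j=0$ the agent sees only rewards.

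**Offline data.** In the offline problem, each model also specifies a logging policy that draws $a_t$ from a law depending on $(t,z_t)$. We use the symbol $b$ in place of $\pi$ for this policy. A reference is then any distribution on $v$.

**Definition 2 (Offline coefficient).** Let $\kappa^b_\varepsilon$ be the largest $\eta\in[0,1]$ with the following property. For every $j$ and $Q$, a single mixture of $j$-policies is $\varepsilon$-optimal in all $M$ with $D(M,Q,b)<\eta$.

## 5 Method

Let $S$ be the tuple of $j$ coordinates found so far, and let $x_t=s_t^S$. The filter asks whether any other coordinate at time $t$ helps to predict the visible future, once the state at time $t-1$ is accounted for.

A *candidate* $c=(t,M',W,J)$ consists of a time, a model and two maps. The map $W$ assigns a coordinate in $[d]$ to each of the $k-j$ hidden slots. The map $J$ assigns distinct coordinates in $[d]\setminus S$ to a subset of these slots, whose size we write $|J|$. For episode $i$, collected under $\pi_i$, put

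$$f_{c,i}=P^{M',\pi_i}\big(v_{i,\ge t}\ \big|\ v_{i,<t},\ \ y_{t-1}=s_{i,t-1}^W,\ \ y_t^{\operatorname{dom}J}=s_{i,t}^J\big).$$

Set $f_{c,i}=0$ if the conditioning event is null. At $t=1$ the condition on $y_{t-1}$ is omitted. Let

$$\lambda=\log\big(T|\mathcal M|(d+1)^{2k}/\delta\big).$$

**Algorithm 1 (Relevance filter).**

1. For each $t$, choose a candidate at time $t$ that maximizes $\sum_i\log f_{c,i}-\lambda|J|$.
2. Return the union of the ranges of the chosen maps $J$.

**Algorithm 2 (Filtered policy search).** The inputs are $\varepsilon$, $\delta$ and $0<\kappa\le\min\{\kappa_\varepsilon,1\}$. Set $n=\lceil4kT\lambda/\kappa\rceil$, $L=\lceil2\kappa^{-1}\log(1/\delta)\rceil$ and $S=\emptyset$.

1. Start a phase with the uniform prior on $\mathcal M$. For $i=1,\dots,n$:
   - let $Q_i$ be the posterior mixture of the $Q_M$, given this phase's visible data;
   - let $p_i$ attain the maximum in (1) for $Q_i$;
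   - run an episode with $\pi_i\sim p_i$.
2. Apply Algorithm 1 to the phase. If its output is nonempty, append the output to $S$ and return to step 1. Abort if $|S|>k$.
3. Draw $L$ policies from $\frac1n\sum_ip_i$. Run each for $\lceil2\varepsilon^{-2}\log(2L/\delta)\rceil$ episodes and return the one with the best average return.

Offline, take $\kappa=\kappa_\varepsilon^b$ and use a fresh batch of $n$ logged episodes in each phase. In step 3, return the mixture that Definition 2 provides for $\frac1n\sum_iQ_i$.

**Why not simply regress on the current state?** An irrelevant coordinate can predict the future as well as a relevant one, because it can inherit information from earlier relevant states. The unpenalized map $W$ absorbs all inherited information, so only fresh relevant noise can pay the penalty. A relevant coordinate without noise is never selected. It need not be, since any candidate model computes its value from the previous relevant state and action.

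## 6 Analysis

We give the online characterization, then the offline one, and then conditions under which the coefficient is large. All proofs are in the appendix.

### 6.1 Online learning

**Theorem 1 (Upper bound).** Suppose Assumptions 1 and 2 hold. Algorithm 2 uses at most

$$(k+1)\Big\lceil\frac{4kT\lambda}\kappa\Big\rceil+L\Big\lceil\frac{2\log(2L/\delta)}{\varepsilon^2}\Big\rceil$$

episodes. With probability at least $1-(2k+4)\delta$, it selects only coordinates of $\rho$ and returns a $2\varepsilon$-optimal policy.

The irrelevant block may be adversarial and may change between episodes. The output policy never reads it, so the policy's value survives any later change in the irrelevant dynamics.

**Theorem 2 (Lower bound).** For every $\mathcal M$ the following hold.

(a) For all $d\ge k$,

$$n(\varepsilon,d)+\lceil6/\varepsilon^2\rceil\ \ge\ 10^{-4}\min\Big\{\frac1{\kappa_{2\varepsilon}},\ \frac d{kT\log|\mathcal A|}\Big\}.$$

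(b) Suppose no $j$-policy is $2\varepsilon$-optimal in some $M\in\mathcal M$, and let $I=\max_{\pi\in\Pi_j}\mathrm{KL}(P^{M,\pi}\,\|\,Q_M^\pi K_M)$. Then $\liminf_{d\to\infty}n(\varepsilon,d)/\log d\ge1/(5I)$.

Together the theorems show that filtering is nearly optimal. Once $d\ge kT\log|\mathcal A|/\kappa_{2\varepsilon}$, Algorithm 2 reaches accuracy $4\varepsilon$ with

$$\tilde O\big(k^3T\log d+k^2T\log|\mathcal M|+\varepsilon^{-2}\big)\cdot\big(n(\varepsilon,d)+\varepsilon^{-2}\big)\tag{2}$$

episodes. Part (b) shows that the factor $\log d$ is needed whenever the agent must observe some coordinate in order to act well.

### 6.2 Offline learning

**Theorem 3 (Offline characterization).** Suppose Assumptions 1 and 2 hold.

(a) The offline version of Algorithm 2 uses $(k+1)\lceil4kT\lambda/\kappa_\varepsilon^b\rceil$ logged episodes. With probability at least $1-(2k+2)\delta$, it returns an $\varepsilon$-optimal policy that reads only coordinates of $\rho$.

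(b) Suppose $\kappa^b_{3\varepsilon}<1$ and $d\ge k\lceil T\log|\mathcal A|\,(|\Sigma|^k|\mathcal R|)^{2T}\varepsilon^{-2}\rceil$. Any offline algorithm whose expected suboptimality is always at most $\varepsilon$ needs at least $\varepsilon^2/(2\kappa^b_{3\varepsilon})$ episodes.

The logarithm of the threshold on $d$ is polynomial. The theorem therefore identifies the classes that can be learned offline at a cost polynomial in $\log d$.

### 6.3 When is the coefficient large?

The first condition is a nonlinear analogue of beta-min. It allows a coordinate to reach the reward indirectly and with any delay, and it allows $\mathcal M$ to require deep exploration.

**Corollary 1 (Strong signals).** Suppose some distribution $\nu$ on action sequences has $\mathbb E_{\pi\sim\nu}D(M,Q_M,\pi)\ge\beta$ for all $M$ and all $j<k$. Then $n(4\varepsilon,d)$ is bounded by (2) with $n(\varepsilon,d)$ replaced by $n(\varepsilon,k)+1/\beta$.

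Here $n(\varepsilon,k)$ is the cost of learning with no irrelevant coordinates. The next result needs no signal condition at all.

**Theorem 4 (Relevant coverage suffices online).** Suppose that every transition matrix of every $M\in\mathcal M$ has rank at most $R$. Suppose also that one distribution $\nu$ on action sequences has the following property. Each $M$ has an optimal Markov policy $\pi^\star$ with $P^{M,\pi^\star}(z_t=z)\le C\,P^{M,\nu}(z_t=z)$ for all $t$ and $z$. Then

$$\kappa_\varepsilon\ \ge\ \frac{\varepsilon^6}{2\cdot10^6\,|\mathcal A|^2R^2C^6T^7}.$$

Consequently, $n(\varepsilon,d)\le\mathrm{poly}(k,R,C,T,|\mathcal A|,1/\varepsilon)\cdot\log(2d|\mathcal M|)$.

This covers linear relevant blocks. Let $P_t(z'\mid z,a)=\langle\phi(z,a),\mu_t(z')\rangle$ with $\phi\in\mathbb R^R$ and $\|\phi\|\le1$, and let $\mathbb E_\nu[\phi\phi^\top]\succeq\sigma\,\mathrm{Id}$ at every step. Since $0\le\langle\phi,\mu_t(z')\rangle\le\|\mu_t(z')\|$,

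$$P^{\nu}(z_t=z')\ \ge\ \frac{\mathbb E_\nu\langle\phi,\mu_t(z')\rangle^2}{\|\mu_t(z')\|}\ \ge\ \sigma\|\mu_t(z')\|\ \ge\ \sigma P_t(z'\mid z,a).$$

Thus $C=1/\sigma$. With interaction, an eigenvalue bound on the relevant features replaces the restricted eigenvalue, beta-min and reward-support conditions.

**Remark (Scope).** These results are statistical. The filter enumerates $d^{O(k)}|\mathcal M|$ candidates at each time, and we do not claim that (1) can be solved efficiently. Unlike Zhou (2024), Theorem 3 does not allow the logging policy to read irrelevant coordinates.

## 7 Examples

Interaction, coverage and blockwise independence are each needed for the conclusion of Theorem 4. The examples below have $k=1$, $R\le2$, $|\mathcal A|\le3$ and $T\ge3$.

**Proposition 2.**

(a) *Without interaction.* There is a class of two models with $C=3$ for uniform $\nu$ and the following property. With $d=2$ and $n$ episodes logged under $\nu$, every algorithm has worst-case expected suboptimality at least $(1-3^{2-T}n)/(2T)$.

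(b) *Without coverage.* There is a class of $2^T$ two-state models with $\kappa_\varepsilon\le2^{1-T}$ for all $\varepsilon<1/T$.

(c) *Without Assumption 2.* There is a single model with $C=3$ and the following property. With $d=2^{T-1}$ and $n$ online episodes, every algorithm has worst-case expected suboptimality at least $(1-2^{1-T}(n+1))/T$.

Part (b), combined with Theorem 2, recovers hardness of the kind found by Modi et al. (2020).

## A Proofs

### A.1 Proofs of characterization

**Proof of Proposition 1.** Attaching a common kernel preserves Hellinger distance, so $H(Q_M^\pi K_M,Q^\pi K_M)=H(Q_M^\pi,Q^\pi)$. Marginalizing out $y$ gives $H(Q_M^\pi,Q^\pi)\le H(P^{M,\pi},Q^\pi K_M)$. The remaining two inequalities follow from the triangle inequality for $P^{M,\pi}$, $Q_M^\pi K_M$ and $Q^\pi K_M$. ∎

### A.2 Intermediate results

The first lemma shows that irrelevant coordinates cannot fool the filter, and cannot hide evidence from it.

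**Lemma 1 (Filter).** Suppose $S\subseteq\rho$. Order $\rho=(S,J^\star)$ and let $M\in\mathcal M$ be the corresponding model. Let each $\pi_i$ be a $j$-policy chosen before episode $i$, or let every $\pi_i=b$. With probability at least $1-\delta$, both of the following hold.

(i) Algorithm 1 returns a subset of $\rho$.

(ii) If that subset is empty, then
$$\sum_i\log\frac{P^{M,\pi_i}(y_i\mid v_i)}{K_M(y_i\mid v_i)}\le(k+1)T\lambda .$$

*Proof.* Write $\ell(c)=\sum_i\log f_{c,i}$. Given $c=(t,M',W,J)$, define $c^\circ=(t,M,J^\star,J^\circ)$. Here $J^\circ$ places the coordinates of $\operatorname{range}(J)\cap\rho$ in their true slots.

In episode $i$, condition on the past before time $t$ and on $s_{i,t}^{\rho^c}$. By Assumptions 1 and 2, $z_t$ still has law $P_t^M(\cdot\mid z_{t-1},a_{t-1})$. The policy reads only relevant coordinates and rewards. Hence the relevant trajectory from time $t$ onward has law $P^{M,\pi_i}(\cdot\mid v_{<t},y_{t-1})$.

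Condition further on $s_{i,t}^{J^\circ}$. The conditional probability of the observed $v_{i,\ge t}$ is then exactly $f_{c^\circ,i}$. Everything that $c$ conditions on is now fixed, so $f_{c,i}$ is a sub-probability function of $v_{i,\ge t}$. Therefore $f_{c,i}/f_{c^\circ,i}$ has conditional mean at most one.

Multiplying over episodes gives $\mathbb E\,e^{\ell(c)-\ell(c^\circ)}\le1$. There are at most $T|\mathcal M|(d+1)^{2k}$ candidates. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\ell(c)<\ell(c^\circ)+\lambda\qquad\text{for all }c.\tag{3}$$

If $J$ uses an irrelevant coordinate, then $|J^\circ|\le|J|-1$. By (3), $c^\circ$ has a strictly larger penalized score than $c$. This proves (i).

For (ii), let $c_t^+=(t,M,J^\star,J^\star)$ and $c_t^-=(t,M,J^\star,\emptyset)$. The maximizer $c$ at time $t$ has $J=\emptyset$, so $c^\circ=c_t^-$. Thus

$$\ell(c_t^+)-k\lambda\le\ell(c)<\ell(c_t^-)+\lambda.\tag{4}$$

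Bayes' rule, applied with $P=P^{M,\pi_i}$, gives

$$\frac{f_{c_t^+,i}}{f_{c_t^-,i}}=\frac{P(y_{i,t}\mid v_i,y_{i,t-1})}{P(y_{i,t}\mid v_{i,<t},y_{i,t-1})}.$$

The product of the denominators over $t$ is $K_M(y_i\mid v_i)$. For fixed $v$, the law $P(v,y)$ is a product of factors that each involve only a consecutive pair $(y_{t-1},y_t)$. So $y$ is a Markov chain given $v$, and the product of the numerators is $P(y_i\mid v_i)$. Summing (4) over $t$ proves (ii). ∎

The second lemma shows that seeing the hidden coordinates among many decoys is little better than not seeing them.

Fix $j$, a prior $\mu$ on $\mathcal M$, and $m=\lfloor d/k\rfloor$. Draw *types* $M_1,\dots,M_m$ independently from $\mu$, and draw $U$ uniformly from $[m]$. The *planted MDP* has state $(x,y^1,\dots,y^m)$, padded with constant coordinates. The pair $(x,y^U)$ and the rewards follow $M_U$. Every other $y^u$ is an independent decoy of type $M_u$. This MDP satisfies Assumptions 1 and 2.

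Consider an agent that acts for $N$ episodes and may know the types, but not $U$. Its *blind copy* observes only $x$ and the rewards. The copy draws its own types, generates all $m$ blocks as decoys, and passes them to the agent. Given its private randomness, the copy plays $j$-policies $\pi_1,\dots,\pi_N$, each determined by the earlier visible data.

Let $\mathbb P_M$ be the law of the copy's interaction with $M$, including the hidden paths. For a reference $Q$, let $\mathbb Q_M$ be the law of its interaction with $Q$, with hidden paths drawn from $K_M$. Write $\mathbf v$ and $\mathbf y$ for the data of all $N$ episodes. The action probabilities cancel in the likelihood ratio $\mathbb P_M/\mathbb Q_M$. This ratio is therefore a function $\Lambda(M,\mathbf v,\mathbf y)\in[0,\infty]$ that does not depend on the agent.

**Lemma 2 (Decoys).** For every $Q$, every $B\ge1$ and every $g(M,\mathbf v)\in[0,1]$,

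$$\mathbb E_{\rm planted}\,g(M_U,\mathbf v)\ \ge\ \mathbb E_{M\sim\mu}\mathbb E_{\mathbb P_M}\big[g\cdot\min\{1,B/\Lambda\}\big]-B\sqrt{\frac{NT\log|\mathcal A|}{2m}} .$$

*Proof.* Let $\mathbb E_0$ refer to the blind copy interacting with $Q$. Fix the types and $U=u$, and compare the probabilities of a complete transcript in the planted MDP and under $\mathbb E_0$. The action probabilities and the other $m-1$ decoy kernels cancel, leaving the ratio $\Lambda(M_u,\mathbf v,\mathbf y^u)$. Hence

$$\mathbb E_{\rm planted}\,g\ \ge\ \frac1m\sum_u\mathbb E_0\big[g(M_u,\mathbf v)\min\{\Lambda(M_u,\mathbf v,\mathbf y^u),B\}\big].\tag{5}$$

Let $\omega_u$ consist of $M_u$ and the random numbers used to generate decoy $u$. Then $\mathbf y^u$ is a function of $(\omega_u,\mathbf v)$. Let $\omega_0$ hold the random numbers of the agent and of $Q$, and let $\mathbf a$ list the $NT$ actions. The seeds $\omega_0,\dots,\omega_m$ are independent, and $\mathbf v$ is a function of $(\omega_0,\mathbf a)$. The mutual informations therefore satisfy

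$$\sum_{u=1}^m\mathsf I(\omega_u;\mathbf v)\le\mathsf I(\omega_{1:m};\mathbf v)\le\mathsf I(\omega_{1:m};\mathbf a\mid\omega_0)\le NT\log|\mathcal A|.$$

By the Pinsker and Jensen inequalities, replacing each $\omega_u$ in (5) by a copy independent of $\mathbf v$ changes the average by at most $B\sqrt{NT\log|\mathcal A|/(2m)}$. After this replacement, $M_u\sim\mu$ and $(\mathbf v,\mathbf y^u)\sim\mathbb Q_{M_u}$. Finally,

$$\mathbb E_{\mathbb Q_M}[g\min\{\Lambda,B\}]=\sum_{\mathbf v,\mathbf y}g\min\{\mathbb P_M,B\,\mathbb Q_M\}=\mathbb E_{\mathbb P_M}[g\min\{1,B/\Lambda\}].\qquad∎$$

### A.3 Proofs of main results

**Proof of Theorem 1.** Consider a phase with $S\subseteq\rho$, and let $M$ be as in Lemma 1. Put

$$\bar D_i=\mathbb E_{\pi\sim p_i}D(M,Q_i,\pi),\qquad X_i=\log\frac{P^{M,\pi_i}(v_i,y_i)}{Q_i^{\pi_i}(v_i)K_M(y_i\mid v_i)}.$$

Given the earlier episodes, $\mathbb E\,e^{-X_i/2}=1-\bar D_i\le e^{-\bar D_i}$. By Markov's inequality, with probability at least $1-\delta$,

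$$\sum_i\bar D_i\le\tfrac12\sum_iX_i+\log(1/\delta).$$

The posterior predictions telescope:

$$\prod_iQ_i^{\pi_i}(v_i)=\frac1{|\mathcal M|}\sum_{M'}\prod_iQ_{M'}^{\pi_i}(v_i)\ \ge\ \frac1{|\mathcal M|}\prod_iQ_M^{\pi_i}(v_i).$$

If the filter returns nothing, Lemma 1(ii) now gives $\sum_iX_i\le(k+1)T\lambda+\log|\mathcal M|$. Hence

$$\sum_i\bar D_i\le2kT\lambda\le n\kappa/2.\tag{6}$$

By Lemma 1(i), every other phase adds at least one relevant coordinate and no irrelevant one. So there are at most $k+1$ phases, and (6) holds in the last one, except with probability $2(k+1)\delta$.

The choice of $p_i$ ensures $p_i(\varepsilon\text{-optimal in }M)+\bar D_i\ge\kappa$. By (6), $\frac1n\sum_ip_i$ gives mass at least $\kappa/2$ to $\varepsilon$-optimal policies. One of the $L$ draws is therefore $\varepsilon$-optimal, except with probability $\delta$. By Hoeffding's inequality, all $L$ value estimates are within $\varepsilon/2$, except with probability $\delta$. The output is then $2\varepsilon$-optimal. ∎

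**Proof of Theorem 2.** Let $n_0=\lceil6/\varepsilon^2\rceil$ and $N=n(\varepsilon,d)+n_0$. Consider the agent that runs an optimal learner and then plays its output for $n_0$ episodes. Let $g(M,\mathbf v)$ indicate that the average return of these last episodes is below $V_M^\star-3\varepsilon/2$. Hoeffding's inequality gives

$$\mathbb E_{\rm planted}\,g\le0.1+e^{-3}<0.15.\tag{7}$$

For the blind copy, the Azuma–Hoeffding inequality gives

$$\mathbb E_{\mathbb P_M}\,g\ge0.95-\mathbb P_M(\text{some }\pi_i\text{ is }2\varepsilon\text{-optimal in }M).\tag{8}$$

(a) Suppose the claim fails. Then $N\kappa_{2\varepsilon}<10^{-4}$ and, since $m\ge d/(2k)$, also $NT\log|\mathcal A|\le m/200$. Choose $j$ and $Q$ for which the game in (1), at accuracy $2\varepsilon$, has value below $10^{-4}/N$. By the minimax theorem for finite games, some prior $\mu$ satisfies

$$\mathbb E_{M\sim\mu}\big[\mathbf 1\{\pi\text{ is }2\varepsilon\text{-optimal in }M\}+D(M,Q,\pi)\big]\le10^{-4}/N\qquad\text{for all }\pi\in\Pi_j.$$

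Under $\mathbb Q_M$, the law of $\pi_1,\dots,\pi_N$ does not depend on $M$. Summing the last display over episodes has two consequences, on average over $\mu$.

- The $\mathbb Q_M$-probability of playing a $2\varepsilon$-optimal policy is at most $10^{-4}$.
- By Lemma 4 and Jensen's inequality, $\mathrm{TV}(\mathbb P_M,\mathbb Q_M)$ is at most $0.031$.

So (8) gives $\mathbb E_\mu\mathbb E_{\mathbb P_M}g\ge0.91$. Apply Lemma 2 with $B=1$, noting that $\mathbb E_{\mathbb P_M}(1-1/\Lambda)_+=\mathrm{TV}(\mathbb P_M,\mathbb Q_M)$. We obtain $\mathbb E_{\rm planted}\,g\ge0.91-0.031-0.05$, which contradicts (7).

(b) Take $\mu$ to be the point mass at $M$, with $Q=Q_M$ and $B=m^{1/4}$. The chain rule gives $\mathbb E_{\mathbb P_M}\log\Lambda\le NI$. Also $\mathbb P_M(\log\Lambda<-x)\le e^{-x}$, so $\mathbb E_{\mathbb P_M}(\log\Lambda)_+\le NI+1$. By (7), (8), Lemma 2 and Markov's inequality,

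$$0.15\ \ge\ 0.95-\frac{4(NI+1)}{\log m}-m^{-1/4}\sqrt{NT\log|\mathcal A|/2}.$$

Along any sequence $d\to\infty$ with $N=O(\log d)$, the last term vanishes. Thus $NI\ge(1/5-o(1))\log d$. ∎

**Proof of Theorem 3.** (a) The derivation of (6) applies with $\pi_i=b$. By convexity of $H^2$, the average $\bar Q=\frac1n\sum_iQ_i$ satisfies $D(M,\bar Q,b)\le\kappa_\varepsilon^b/2$. The mixture provided by Definition 2 is therefore $\varepsilon$-optimal in $M$.

(b) Suppose that $n<\varepsilon^2/(2\kappa_{3\varepsilon}^b)$ episodes suffice. Choose $\eta\in(\kappa^b_{3\varepsilon},1]$ with $2n\eta\le\varepsilon^2$. For some $j$ and $Q$, the models with $D(M,Q,b)<\eta$ have no common $3\varepsilon$-optimal mixture. By the minimax theorem, they carry a prior $\mu$ under which every $j$-policy has average suboptimality greater than $3\varepsilon$.

Consider the planted MDP for $\mu$. Create synthetic episodes by drawing $v\sim Q$ and generating all $m$ blocks as decoys. The squared Hellinger distance between a synthetic episode and a logged one is $D(M_U,Q,b)<\eta$. So the two datasets are within total variation $\sqrt{2n\eta}\le\varepsilon$. When trained on synthetic data, the learner therefore has expected suboptimality at most $2\varepsilon$.

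Apply Lemma 2, with $N=1$, to the agent that trains on synthetic data and then acts for one episode. Use the reference that emits uniform $x_t$ and $r_t$, and let $g$ be one minus the return. Since $P^{M,\pi}(v,y)\le K_M(y\mid v)$, we have $\Lambda\le B:=(|\Sigma|^k|\mathcal R|)^T$. The assumption on $d$ makes the error term at most $\varepsilon$.

The blind copy is a mixture of $j$-policies, so its average suboptimality exceeds $3\varepsilon$. The agent's average suboptimality therefore exceeds $2\varepsilon$, a contradiction. ∎

**Proof of Corollary 1.** For $j<k$, take $p=\nu$ in (1). Proposition 1 gives $\kappa^{(j)}_{2\varepsilon}\ge\beta/4$. For $j=k$ the decoy blocks are empty, so the proof of Theorem 2(a) applies with $d=k$ and arbitrarily large $m$. It gives $1/\kappa_{2\varepsilon}^{(k)}\le10^4(n(\varepsilon,k)+n_0)$. Now apply Theorem 1 at accuracy $2\varepsilon$. ∎

**Proof of Theorem 4.** Fix $j$ and $Q$. We construct a distribution $p$ for (1), using only $Q$ and $\nu$. Set

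$$L=\lceil16RC^2T^2/\varepsilon^2\rceil,\qquad\eta=\varepsilon/(40CT|\mathcal A|L).$$

*Construction.* A *tail policy* at time $t$ chooses $a_t,\dots,a_T$ using only the visible observations from time $t$ onward. We build random lists $\Gamma_t$ of $L$ tail policies, backward in time. The list $\Gamma_{T+1}$ consists of empty policies.

An *extension* $(a,\sigma)$ at time $t$ plays $a$, observes $(r_t,x_{t+1})$, and continues with entry $\sigma(r_t,x_{t+1})$ of $\Gamma_{t+1}$. At $t=T$ it is just an action. For a visible history $h=h_t$, let $\gamma(h)$ be the extension with the best expected return under $Q$ given $h$.

For every $x$, draw $h^{1,x},\dots,h^{L,x}$ independently from $Q^\nu(h_t\mid x_t=x)$. If this condition is null, use any history ending in $x$. Entry $l$ of $\Gamma_t$ observes $x_t$ and then follows $\gamma(h^{l,x_t})$. Since $h_1=x_1$, all entries of $\Gamma_1$ equal a single policy $\hat\pi$.

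Let $e_t$ be the following distribution on $j$-policies. Draw $a_1,\dots,a_{t-1}$ from $\nu$, draw $a_t$ uniformly, and then follow a uniformly chosen entry of $\Gamma_{t+1}$. Let $p$ be the uniform mixture of $e_1,\dots,e_T$ and $\hat\pi$, averaged over the random lists.

Now fix $M$, and write $P=P^{M,\nu}$ and

$$\tau_t=\mathbb E_{\pi\sim e_t}\mathrm{TV}(P^{M,\pi},Q^\pi K_M).$$

In $M$, starting from $z_t=z$, let $U_t(z)$ be the best value of an entry of $\Gamma_t$, and let $W_t(z)$ be the best value of an extension. Put

$$F_t(z)=\max_a\mathbb E\big[r_t+U_{t+1}(z_{t+1})\mid z,a\big].$$

Then $U_t\le W_t\le F_t$. We bound both gaps, conditionally on $\Gamma_{t+1}$.

*Step 1: the visible history selects a good continuation.* Let $u_l(z')$ be the value of entry $l$ of $\Gamma_{t+1}$ in $M$ from $z'$. Let $u_l^Q(h')$ be its value under $Q$ from the history $h'$. Given $h_t$ and $a$, choose $\sigma$ to maximize $u_l^Q(h_{t+1})$ over $l$. This choice shows that

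$$F_t(z_t)-W_t(z_t)\le2\sum_{a,l}\mathbb E\big[\,|u_l(z_{t+1})-u_l^Q(h_{t+1})|\ \big|\ h_t,z_t,a\big].$$

Under $Q^\pi K_M$, the visible future given $(h_{t+1},y_{t+1})$ depends only on $h_{t+1}$. Under $P^{M,\pi}$, for $\pi$ in the support of $e_t$, it depends only on $z_{t+1}$. Apply Lemma 3 to each such $\pi$, average over the action prefix, and sum over $(a,l)$. This gives

$$\mathbb E_P[F_t-W_t]\le4|\mathcal A|L\tau_t.\tag{9}$$

*Step 2: the visible history selects a good extension.* Suppose we play $a$ and then entry $l$ of $\Gamma_{t+1}$. Let $G_{a,l}(z)$ be the law of the visible future in $M$ from $z$, and let $G^Q_{a,l}(h)$ be its law under $Q$ from $h$.

In either environment, the value of $(a,\sigma)$ is the sum over $l$ of the expectations of $\mathbf 1\{\sigma=l\}(r_t+\dots+r_T)$ under these laws. Let $f(h,z)\in[0,1]$ be $W_t(z)$ minus the value of $\gamma(h)$ in $M$ from $z$. It follows that

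$$f(h,z)\le2\sum_{a,l}\mathrm{TV}\big(G_{a,l}(z),G_{a,l}^Q(h)\big).$$

Lemma 3, now conditioning on $(h_t,y_t)$, gives

$$\mathbb E_P\,f(h_t,z_t)\le4|\mathcal A|L\tau_t.\tag{10}$$

*Step 3: a few sampled histories suffice.* For $z=(x,y)$ we have $W_t(z)-U_t(z)=\min_lf(h^{l,x},z)$. By Lemma 3, drawing the samples from $P(h\mid x)$ instead of $Q^\nu(h\mid x)$ changes the expectation of this minimum, over the samples and $z\sim P$, by at most $2L\tau_t$.

For samples from $P(h\mid x)$, put $w_l=P(h^{l,x}\mid z)/P(h^{l,x}\mid x)$. These weights have mean one, and

$$\min_lf(h^{l,x},z)\le\frac1L\sum_lw_lf(h^{l,x},z)+\Big|1-\frac1L\sum_lw_l\Big|.$$

The first term has expectation $\mathbb E_Pf(h_t,z_t)$. The second has expectation at most $\sqrt{\mathbb Ew_1^2/L}$.

Given $x$, the quantity $\mathbb Ew_1^2$ is the squared Frobenius norm of the matrix with entries

$$\frac{P(h,y\mid x)}{\sqrt{P(h\mid x)P(y\mid x)}}.$$

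This matrix has operator norm at most one, by the Cauchy–Schwarz inequality. Its rank is at most $R$, because it factors through the transition matrix $P_t^M$. At $t=1$ it has a single row. Hence $\mathbb Ew_1^2\le R$. Combining this with (9) and (10), and averaging over the lists,

$$\mathbb E\,\mathbb E_P[F_t-U_t]\le10|\mathcal A|L\,\mathbb E\tau_t+\sqrt{R/L}.\tag{11}$$

*Step 4: conclusion.* The optimal value functions satisfy

$$V_t^\star(z)-U_t(z)\le F_t(z)-U_t(z)+\mathbb E\big[V_{t+1}^\star-U_{t+1}\mid z,\pi^\star\big].$$

Unroll this inequality along $\pi^\star$. Using $F_t\ge U_t$, the coverage assumption and (11),

$$\mathbb E\big[V_M^\star-V_M(\hat\pi)\big]\le10C|\mathcal A|L\sum_t\mathbb E\tau_t+\varepsilon/4 .$$

If $\mathbb E\tau_t\le\eta$ for all $t$, the right side is at most $\varepsilon/2$. Then $\hat\pi$ is $\varepsilon$-optimal with probability at least $1/2$. Otherwise some $t$ has $\mathbb E\,\mathbb E_{\pi\sim e_t}D(M,Q,\pi)\ge\eta^2/2$, because $\mathrm{TV}^2\le2H^2$.

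In both cases the objective in (1) is at least $\eta^2/(2(T+1))$. Substituting $L\le17RC^2T^2/\varepsilon^2$ gives the bound on $\kappa_\varepsilon$, and Theorem 1 gives the bound on $n(\varepsilon,d)$. ∎

**Proof of Proposition 2.** (a) Let $\Sigma=\{0,1\}$ and $\mathcal A=\{0,1,\mathrm{keep}\}$. The dynamics are as follows.

- The state starts at $(0,0)$. It moves to $(1,0)$ if $a_1=1$, and to $(0,1)$ otherwise. The first reward is zero.
- At times $2,\dots,T-1$, keep pays $1/T$ and leaves the state unchanged. An action $a\in\{0,1\}$ pays zero and sets the state to $(a,a)$.
- The last reward is $z_T/T$.

Either coordinate can be the relevant one, which gives two models. Under uniform actions, each value of $z_t$ has probability at least $1/3$ for $t\ge2$, so $C=3$.

The two environments produce the same episode unless keep is played at all $T-2$ middle steps. Their datasets are therefore within total variation $3^{2-T}n$. Both have optimal value $(T-1)/T$. For every action sequence, the two shortfalls from this value are nonnegative and sum to at least $1/T$. The claim follows.

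(b) For $\theta\in\{0,1\}^T$, let the state record whether the actions so far agree with $\theta$. Pay $1/T$ at time $T$ if all $T$ actions agree, and pay nothing otherwise. Take $j=0$ and let $Q$ always pay zero.

A $0$-policy plays a fixed action sequence. For every other $\theta$, both terms in (1) vanish. Averaging over uniform $\theta$ gives $\kappa_\varepsilon\le2\cdot2^{-T}$.

(c) Let $\Sigma=\{0,1,\dagger\}$ and $\mathcal A=\{0,1,\mathrm{reset}\}$, and let $z_1$ be a fair bit. The dynamics are as follows.

- For $t<T$, an action $a\in\{0,1\}$ pays $1/T$. It leads to a fresh fair bit if $a=z_t$, and to $\dagger$ otherwise.
- For $t<T$, reset pays zero and leads to a fresh fair bit.
- The last reward is $\mathbf 1\{z_T\ne\dagger\}/T$.

Then $V^\star=1$. Uniform actions give each bit probability at least $1/6$, so $C=3$.

Index the coordinates by $u\in\{0,1\}^{T-1}$, and put $u_T=0$. Each coordinate follows this model, driven by common fair bits $\xi_t$. The fresh bit of coordinate $u$ is $\xi_t\oplus u_t$ before the first reset, and $\xi_t$ afterward. At times $t<T$, all coordinates are equal exactly when a reset has occurred. So the process is Markov, and Assumption 1 holds for any choice of the relevant coordinate. Choose that coordinate uniformly.

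An episode with a reset loses at least $1/T$ and reveals nothing about the choice. In an episode without a reset, exactly one coordinate avoids $\dagger$. Such an episode reveals only whether this coordinate is the relevant one, and it loses $1/T$ if it is not. Among the $n$ training episodes and one deployment episode, the relevant coordinate is hit with probability at most $(n+1)2^{1-T}$. ∎

### A.4 Technical results

We use the standard facts that $H$ is a metric, that $H^2$ is jointly convex and subadditive over independent products, and that $\mathrm{TV}^2\le2H^2$. The next two lemmas are also standard, and we include their proofs.

**Lemma 3.** For any two laws $P$ and $P'$ of a pair $(X,Y)$,
$$\mathbb E_{X\sim P}\,\mathrm{TV}\big(P(\cdot\mid X),P'(\cdot\mid X)\big)\le2\,\mathrm{TV}(P,P').$$

*Proof.* The left side equals $\mathrm{TV}(P,P_XP'_{Y\mid X})$. By the triangle inequality, this is at most $\mathrm{TV}(P,P')+\mathrm{TV}(P'_X,P_X)$. ∎

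**Lemma 4.** Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence, with conditional laws $P_i$ and $Q_i$ at step $i$. If $\gamma=\mathbb E_{\mathbb Q}\sum_iH^2(P_i,Q_i)$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\le3\sqrt\gamma+10\gamma$.

*Proof.* Work under $\mathbb Q$, and let $\xi_i=\sqrt{P_i/Q_i}-1$ at the observed outcome. Its conditional mean is $-H^2(P_i,Q_i)$, and its conditional second moment is at most $2H^2(P_i,Q_i)$. So $\mathbb E\sum\xi_i^2\le2\gamma$ and $\mathbb E|\sum\xi_i|\le\gamma+\sqrt{2\gamma}$.

Let $\Lambda=\prod(1+\xi_i)^2$. We claim that

$$(1-\Lambda)_+\le2\Big|\sum\xi_i\Big|+4\sum\xi_i^2 .$$

This is immediate if $\sum\xi_i^2>1/4$. Otherwise every $\xi_i\ge-1/2$, and the claim follows from $1-\Lambda\le-\log\Lambda$ and $\log(1+\xi_i)\ge\xi_i-\xi_i^2$. Taking expectations finishes the proof, because $\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}(1-\Lambda)_+$. ∎
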